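\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}

\title{Fairness at Every Scale:\\ The Approximation Threshold of Fair Densest Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fair densest subgraph problem asks for a subgraph of maximum average degree in which all colors are equally represented. If the input graph is itself fair, two colors admit a $2$-approximation, but the best ratio known for an arbitrary number of colors was $O(\sqrt n)$. We show that the optimal ratio for color classes of size $q$ is $\kappa\ln q\pm O(1)$, where $\kappa\approx0.19$ is given by an explicit Gaussian integral. The upper bound is attained by a randomized sweep that always returns an exactly fair set. It extends to proportional representation and to the densest diverse subgraph problem. The lower bound is a reduction from Unique Games and holds for every fixed $q$. For arbitrarily overlapping groups with a constant tolerance, we show that the optimal ratio is $\Theta(\log n)$.
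\end{abstract}

\section{Introduction}

Given a graph whose nodes are colored by a protected attribute, the fair densest subgraph problem asks for a node set of maximum average degree that contains equally many nodes of each color. Anagnostopoulos, Becchetti, Fazzone, Menghini and Schwiegelshohn~\cite{ABFMS} introduced the problem. They showed that it is as hard as densest at-most-$k$ subgraph when a color may be scarce. They therefore singled out \emph{fair graphs}, in which all color classes have the same size. For fair graphs with two colors they gave a $2$-approximation and showed it to be optimal under the small set expansion hypothesis.

Their algorithm finds the unconstrained densest subgraph and pads it until it is fair. Thus, with two colors, nothing is gained in the worst case by taking fairness into account during the optimization. We study three settings in which this strategy is inadequate.

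\paragraph{Many Colors}
Attributes such as nationality, institution or product category take many values. With $\ell$ classes of size $q$, padding can lose a factor of order $\min\{\ell,q\}$, which may be as large as $\sqrt n$.

\paragraph{Classes of Different Sizes}
Here one may ask that the output reproduce the proportions of the population, as suggested in~\cite{ABFMS}. One may also ask that no color exceed a given share of the output, as proposed by Miyauchi et al.~\cite{MCST}.

\paragraph{Overlapping Groups}
With several protected attributes, each node lies in several groups. Adding a node to help one group can then overrepresent another. Multiple and overlapping classes are the direction left for future work in~\cite{ABFMS}.

\subsection{Contributions}

Let $\Phi$ be the standard normal distribution function, and let $X,Y$ be jointly Gaussian standard variables with correlation $\rho$. Define
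\begin{equation}\label{eq:kappa}
J(\rho)=\E\min\left\{\frac1{\Phi(X)},\frac1{\rho^2\,\Phi(Y)}\right\},
\qquad \frac1\kappa=\min_{0<\rho<1}J(\rho).
\end{equation}
A rough quadrature, on which no proof depends, gives $\kappa\approx0.19$, attained near $\rho=0.43$. We prove the following.
\begin{itemize}
\item[(a)] For any number of colors, there is a randomized polynomial-time algorithm with ratio $\kappa\ln(n/k)+O(1)$, where $k$ is the size of an optimal solution (Theorem~\ref{thm:alg}). It handles equal representation in fair graphs, proportional representation and the model of~\cite{MCST}, and it never violates a constraint. On fair graphs with classes of size $q$, the ratio is at most $\kappa\ln q+O(1)$.
\item[(b)] For every fixed $q$, it is NP-hard to achieve a ratio below $\kappa(\ln q-1)$ on such graphs, even if they are unweighted and bipartite (Theorem~\ref{thm:hard}).
\item[(c)] For polynomially many overlapping groups, each to be represented proportionally up to a fixed tolerance, the optimal ratio is $\Theta(\log n)$ (Theorem~\ref{thm:overlap}).
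\end{itemize}
Result (a) improves exponentially on the $O(\sqrt n)$ ratio of~\cite{MCST}. Together, (a) and (b) determine the optimal ratio as a function of $q$ up to an \emph{additive} absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Result (b) uses the recent proof~\cite{UGT} of Khot's Unique Games Conjecture~\cite{Khot}. The earlier $2$-to-$2$ games theorem~\cite{KMS} suffices for a quarter of the bound, and hence for the order $\Theta(\log q)$.

\paragraph{Overview of approach.}
Finding the best subgraph with a prescribed number of nodes per color contains the densest $k$-subgraph problem, so we do not try to match the size of the optimum. We solve a relaxation for size $k$ and round it at every size $\lambda k$ with $\lambda\ge1$. An edge of fractional value $y$ is rounded well when $\lambda$ is near $1/y$. Integrating over all scales with measure $d\lambda/\lambda$, each edge contributes essentially $1/\kappa$ times its fractional value or more. The relevant scales have total measure $\ln(n/k)$, so one of them is good.

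The reduction makes this loss unavoidable. It combines $q-1$ gadgets, all built from one unique game. If the game is nearly satisfiable, all gadgets are dense at the same scale, namely one node per color. Otherwise the $K$-th gadget is dense only at about $K$ nodes per color. Fairness forces one scale on all gadgets, and their contributions add up to a Riemann sum for the integral that governs the algorithm.

\subsection{Related work}

\paragraph{Densest Subgraph}
The unconstrained problem can be solved by flows~\cite{Goldberg} or by thresholding a linear program~\cite{Charikar}. With a lower bound on the size of the output, the best known ratio is $2$; see~\cite{LMT} for conditional lower bounds. With a prescribed size, it is $O(n^{1/4+\varepsilon})$~\cite{BCCFV}. Many other variants are surveyed in~\cite{survey}.

\paragraph{Algorithmic Fairness}
Besides the results above, \cite{ABFMS} gives a spectral recovery guarantee on expanders and proposes the \emph{Paired Sweep} heuristic. This sorts each color class by an eigenvector and tries all prefixes of equal length. On fair graphs, our algorithm is Paired Sweep with a different order. The closest later work is that of Miyauchi et al.~\cite{MCST}. When no color may exceed a share $\alpha$, and the whole graph satisfies this condition, they obtain ratio $2\min\{\lceil1/\alpha\rceil,\alpha n\}=O(\sqrt n)$. To our knowledge this was the best guarantee for many colors, and no superconstant hardness was known for fair graphs. Kariotakis et al.~\cite{KSK} study different, tractable formulations that trade density against fairness.

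\paragraph{Semidefinite Rounding and Unique Games}
We build on several known ideas. Gaussian thresholds that respect prescribed marginals appear in~\cite{CMM,RT}. Matching a Gaussian rounding with a long code test originates in~\cite{KKMO} and was extended to biased variables by Austrin~\cite{Austrin}. Raghavendra~\cite{Raghavendra} showed that semidefinite programs are optimal for constraint satisfaction over a fixed alphabet. That theorem does not identify the ratio, compare different output sizes, or give polynomial time for growing $q$. Superimposing scales to obtain logarithmic hardness was used for unique coverage by Demaine et al.~\cite{DFHS}.

\subsection{Preliminaries and Notation}

Let $G(V,E,w)$ be a loopless undirected graph with $n$ nodes and nonnegative rational edge weights. We write $w(S)$ for the total weight of the edges inside $S$. The \emph{density} of a nonempty set is $D_S=2w(S)/|S|$. The nonempty color classes $V_1,\dots,V_\ell$ partition $V$.

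\begin{definition}[Fair Densest Subgraph Problem]
In the \emph{proportional model}, a nonempty set $S$ is fair if $|S\cap V_c|/|S|=|V_c|/n$ for all $c$. In the \emph{diverse model}, we are given $\alpha\le1$ with $|V_c|\le\alpha n$ for all $c$, and a nonempty set $S$ is fair if $|S\cap V_c|\le\alpha|S|$ for all $c$. In either model, the goal is a fair set of maximum density, denoted $\OPT$.
\end{definition}

On a fair graph, with $\alpha=1/\ell$, both models are the problem of~\cite{ABFMS}. To treat them together we use a family $\cQ$ of sets with \emph{quotas} $\alpha_Q$. In the proportional model, $\cQ$ consists of the color classes, with $\alpha_Q=|Q|/n$. In the diverse model, it consists of the color classes, with quota $\alpha$, and of $V$, with quota $1$. Every fair set satisfies $|S\cap Q|\le\alpha_Q|S|$ for all $Q\in\cQ$. Every edge meets at most three members of $\cQ$.

\paragraph{Gaussian notation.}
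Let $\varphi=\Phi'$. For $\rho\in[0,1]$ and $a,b\ge0$, put
\[
\Gamma_\rho(a,b)=\Pr[\Phi(X)\le a,\ \Phi(Y)\le b].
\]
Gebelein's inequality and Gaussian hypercontractivity (see~\cite{ODonnell}) give, respectively,
\begin{equation}\label{eq:gauss}
\Gamma_\rho(a,b)\le ab+\rho\sqrt{ab},\qquad
\Gamma_\rho(a,b)\le(ab)^{1/(1+\rho)}.
\end{equation}
Let $\gamma_\rho(z)=\Gamma_\rho(z,z/\rho^2)$ for $\rho>0$, and let $\gamma_0(z)=\min\{z,1\}$. Thus $\gamma_\rho$ is the distribution function of $\max\{\Phi(X),\rho^2\Phi(Y)\}$, and
\begin{equation}\label{eq:J}
J(\rho)=\int_0^\infty\gamma_\rho(z)\,\frac{dz}{z^2}.
\end{equation}
The symbols $C_0,C_1,\dots$ denote absolute constants.

\section{Semidefinite Relaxations for the Fair Densest Subgraph}

For a target size $k$, we assign a vector $\bv$ to each node $v$ and consider the following program $\mathrm{SDP}(k)$:
\begin{align*}
\text{maximize}\quad&\sum_{uv\in E}w_{uv}\langle\bu,\bv\rangle\\
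\text{subject to}\quad&0\le\langle\bu,\bv\rangle\le\|\bu\|^2\le1&&(u,v\in V),\\
&\sum_{v\in Q}\|\bv\|^2\le\alpha_Qk,\qquad
\Big\|\sum_{v\in Q}\bv\Big\|^2\le(\alpha_Qk)^2&&(Q\in\cQ).
\end{align*}
A fair set $S$ of size $k$ gives a solution of value $w(S)$: assign one unit vector to all nodes of $S$ and zero to the others. The two constraints on $Q$ will control the mean and the variance of the number of nodes selected from $Q$. We write $x_v=\|\bv\|^2$, and $y_e=\langle\bu,\bv\rangle$ for $e=uv$. We treat the program as solved exactly, since its exponentially small numerical error can be absorbed in the constant $C_0$ below.

\paragraph{The algorithm}
Draw a standard Gaussian vector $\bg$ and give each node the \emph{key}
\begin{equation}\label{eq:key}
\tau_v=\frac{\Phi(\langle\bg,\bv\rangle/\|\bv\|)}{x_v},
\end{equation}
with $\tau_v=\infty$ if $x_v=0$. Sort the nodes by increasing key, breaking ties in a fixed order. For real $b>0$, let $T(b)$ be the set of nodes that are among the first $\lfloor\alpha_Qb\rfloor$ nodes of every $Q\in\cQ$ containing them. The sets $T(b)$ grow with $b$ and satisfy $|T(b)\cap Q|\le\alpha_Qb$. On a fair graph, $T(t\ell)$ consists of the first $t$ nodes of each color and needs no padding.

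\begin{algorithm}[h]
\For{$k=1$ \KwTo $n$}{
Solve $\mathrm{SDP}(k)$, draw $\bg$, and sort the nodes by~\eqref{eq:key}\;
\For{$b=k,2k,\dots,\lceil n/k\rceil k$}{
Try to pad $T(b)$ as in Lemma~\ref{le:pad}, and record the result if it is fair\;
}}
Return the densest recorded set\;
\caption{Gaussian Sweep}\label{alg:sweep}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In both models, Algorithm~\ref{alg:sweep} runs in polynomial time and returns a fair set. Its density $\ALG$ satisfies, for every fair set $S$,
\[
\E[\ALG]\ \ge\ \frac{D_S}{\kappa\ln(n/|S|)+C_0}.
\]
\end{theorem}

We have $n/|S|\le q$ on a fair graph with classes of size $q$, and $n/|S|\le\alpha n$ in the diverse model. The guarantee can also be obtained with high probability. Indeed, if $\E[\ALG]\ge\OPT/r$, then $\ALG\ge\OPT/(r+1)$ with probability at least $1/(r^2+r)$, and we can repeat the algorithm.

We prove the theorem through five lemmas. The first turns quotas into exact fairness.

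\begin{lemma}\label{le:pad}
Suppose that a fair set of size $k$ exists. Let $b$ be a positive multiple of $k$, and let $|T\cap Q|\le\alpha_Qb$ for all $Q\in\cQ$. Then a fair superset of $T$ with at most $\min\{n,b\}$ nodes can be found in polynomial time.
\end{lemma}
\begin{proof}
If $b\ge n$, take $V$. Suppose $b<n$. In the proportional model, $\alpha_Qk$ is an integer. Hence $\alpha_Qb$ is an integer not exceeding $|Q|$, and we fill each class up to this number.

In the diverse model, let $t=\lfloor\alpha b\rfloor$. Then $t\ge1$, because $\alpha k\ge1$. If $|T|\ge t/\alpha$, then $T$ is already fair, and $|T|\le b$. Otherwise, since both $t$ and $|V_c|$ are at most $\alpha n$,
\[
\sum_c\min\{|V_c|,t\}\ge\sum_c\frac{t|V_c|}{\alpha n}=\frac t\alpha.
\]
So we can extend $T$ greedily to $\lceil t/\alpha\rceil\le b$ nodes, with at most $t$ of each color.
\end{proof}

The next lemma identifies the worst edges. For a given correlation and value, they are those whose endpoints have the most unequal marginals.

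\begin{lemma}\label{le:spread}
For $\rho\in[0,1]$ and $z>0$, the function $h(s)=\Gamma_\rho(ze^{-s},ze^s)$ is nonincreasing on $s\ge0$.
\end{lemma}
\begin{proof}
The function is continuous, and it equals $\min\{ze^{-s},1\}$ if $\rho=1$ or $ze^s\ge1$. In the remaining case, put
\[
p=\Phi^{-1}(ze^{-s}),\quad r=\Phi^{-1}(ze^s),\quad
p'=\frac{r-\rho p}{\sqrt{1-\rho^2}},\quad r'=\frac{p-\rho r}{\sqrt{1-\rho^2}}.
\]
The two partial derivatives of $\Gamma_\rho$ are $\Phi(p')$ and $\Phi(r')$, so
\[
h'(s)=\Phi(r)\Phi(r')-\Phi(p)\Phi(p').
\]
Direct calculation gives $p^2+p'^2=r^2+r'^2$ and
\[
(p+p')-(r+r')=(r-p)\left(\sqrt{\tfrac{1+\rho}{1-\rho}}-1\right)\ge0.
\]
It therefore suffices to show that, on a circle centered at the origin, $\Phi(a)\Phi(b)$ is a nondecreasing function of $a+b$.

By symmetry, consider the half circle $a\le b$, and traverse it with velocity $(b,-a)$. The sum $a+b$ increases along the way. The derivative of $\Phi(a)\Phi(b)$ is
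\[
\varphi(a)\varphi(b)\big(\psi(b)-\psi(a)\big),\qquad\text{where }\psi(a)=a\Phi(a)/\varphi(a).
\]
This is nonnegative because $\psi$ is increasing:
\[
\varphi(a)\psi'(a)=(1+a^2)\Phi(a)+a\varphi(a)=\E\big[\max\{a-X,0\}^2\big]>0.\qedhere
\]
\end{proof}

We will have to discard the small values of $z$ in~\eqref{eq:J}. Write $J_\delta(\rho)=\int_\delta^\infty\gamma_\rho(z)z^{-2}dz$.

\begin{lemma}\label{le:trunc}
The minimum in~\eqref{eq:kappa} is attained, and $0<\kappa\le1$. There are absolute constants $\beta\in(0,1]$ and $C_1$ such that $J_\delta(\rho)\ge1/\kappa-C_1\delta^\beta$ for all $\rho\in[0,1]$ and $\delta\in(0,1]$.
\end{lemma}
\begin{proof}
For fixed $z>0$, the value $\gamma_\rho(z)$ is continuous in $\rho\in[0,1]$. By dominated convergence each $J_\delta$ is continuous, so $J=\sup_\delta J_\delta$ is lower semicontinuous. We have $J\ge J_1=1$ and $J_\delta(0)=J_\delta(1)=1+\ln(1/\delta)$. For $0<\rho<1$, inequality~\eqref{eq:gauss} gives $\gamma_\rho(z)\le(z/\rho)^{2/(1+\rho)}$, and hence
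\begin{equation}\label{eq:tail}
J(\rho)-J_\delta(\rho)\le\frac{\delta^{\beta(\rho)}}{\rho^2\beta(\rho)},
\qquad\beta(\rho)=\frac{1-\rho}{1+\rho}.
\end{equation}
So $J$ is finite on $(0,1)$ and infinite at both endpoints. This proves the first claim.

Choose $\delta_0\in(0,1)$ with $1+\ln(1/\delta_0)>1/\kappa$. By continuity, there is $\rho_0\in(0,1/2)$ such that $J_{\delta_0}(\rho)\ge1/\kappa$ outside $[\rho_0,1-\rho_0]$. Put $\beta=\beta(1-\rho_0)$. Inside this interval, the second claim follows from~\eqref{eq:tail}. Outside it, the claim is immediate for $\delta\le\delta_0$, and it is trivial for $\delta>\delta_0$ once $C_1\ge1/(\kappa\delta_0)$.
\end{proof}

Now fix $k$ and a feasible solution of $\mathrm{SDP}(k)$. Let $P_e(\lambda)$ be the probability that both endpoints of $e$ lie in $T(\lambda k)$.

\begin{lemma}\label{le:edge}
Let $e=uv$ have $y_e>0$, and let $\rho=y_e/\sqrt{x_ux_v}$. For all $\lambda,\eta>0$,
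\[
P_e\big((1+\eta)\lambda\big)\ \ge\ \gamma_\rho(\lambda y_e)-\frac3{\eta^2\lambda}.
\]
\end{lemma}
\begin{proof}
Let $I_v$ be the indicator of $\tau_v\le\lambda$, so that $\E I_v=\min\{1,\lambda x_v\}$. The pairs $(x_u,x_v)$ and $(y_e,y_e/\rho^2)$ have the same product, and $y_e\le\min\{x_u,x_v\}$. Lemma~\ref{le:spread} and the symmetry of $\Gamma_\rho$ give
\[
\Pr[I_u=I_v=1]=\Gamma_\rho(\lambda x_u,\lambda x_v)\ge\gamma_\rho(\lambda y_e).
\]
All inner products are nonnegative, so~\eqref{eq:gauss} gives $\mathrm{Cov}(I_{u'},I_{v'})\le\lambda\langle\bu',\bv'\rangle$ for all nodes $u',v'$, equal or not. Thus $N_Q=\sum_{v'\in Q}I_{v'}$ satisfies
\[
\E N_Q\le\lambda\alpha_Qk,\qquad
\mathrm{Var}\,N_Q\le\lambda\Big\|\sum_{v'\in Q}\bv'\Big\|^2\le\lambda(\alpha_Qk)^2.
\]
By Chebyshev's inequality, $N_Q>(1+\eta)\lambda\alpha_Qk$ has probability at most $1/(\eta^2\lambda)$. Suppose this happens for none of the at most three sets $Q$ meeting $e$, and that $I_u=I_v=1$. Each endpoint is among the first $N_Q$ nodes of every $Q$ containing it, so both lie in $T((1+\eta)\lambda k)$.
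\end{proof}

We now integrate over the scales. The errors of Lemmas~\ref{le:trunc} and~\ref{le:edge} are paid for by a correction to the measure that decays polynomially in $\lambda$. This is why they cost only an additive constant in the ratio.

\begin{lemma}\label{le:int}
Let $\theta=\beta/5$. There is an absolute constant $C_2$ such that every edge satisfies
\[
\int_1^\infty P_e(\lambda)\,(1+C_2\lambda^{-\theta})\,\frac{d\lambda}{\lambda^2}\ \ge\ \frac{y_e}\kappa.
\]
\end{lemma}
\begin{proof}
We may assume $y=y_e\in(0,1]$. Put $\eta=\delta=y^{1/5}$ and $\lambda_0=\delta/y\ge1$. A change of variable and Lemmas~\ref{le:edge} and~\ref{le:trunc} give
\begin{align*}
\int_1^\infty P_e(\lambda)\frac{d\lambda}{\lambda^2}
&\ge\frac1{1+\eta}\int_{\lambda_0}^\infty P_e\big((1+\eta)\lambda\big)\frac{d\lambda}{\lambda^2}
\ge\frac1{1+\eta}\left(yJ_\delta(\rho)-\frac3{2\eta^2\lambda_0^2}\right)\\
&\ge\frac y{1+\eta}\left(\frac1\kappa-C_1y^\theta-\frac32y^{1/5}\right)
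\ge\frac y\kappa-C_3y^{1+\theta},
\end{align*}
where $C_3=1/\kappa+C_1+3/2$. Next, Lemma~\ref{le:edge} with $\eta=1$ gives $P_e(\lambda)\ge1/2$ for $\lambda\ge12/y$. Hence
\[
\int_1^\infty P_e(\lambda)\frac{d\lambda}{\lambda^{2+\theta}}
\ge\frac{(y/12)^{1+\theta}}{2(1+\theta)}\ge\frac{y^{1+\theta}}{576}.
\]
The claim follows with $C_2=576\,C_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm runs in polynomial time, records only fair sets, and always records $V$. Consider the iteration $k=|S|$. For every real $\lambda\ge1$ we have $T(\lambda k)\subseteq T(\lceil\lambda\rceil k)$. By Lemma~\ref{le:pad}, this set lies in a recorded set with at most $B(\lambda)=\min\{n,(\lambda+1)k\}$ nodes. So, for every outcome of the random choices,
\[
2w(T(\lambda k))\le\ALG\cdot B(\lambda).
\]
Multiplying Lemma~\ref{le:int} by $2w_e$ and summing over the edges, we obtain
\[
\frac{kD_S}\kappa\le\frac2\kappa\sum_ew_ey_e
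\le\E[\ALG]\int_1^\infty B(\lambda)(1+C_2\lambda^{-\theta})\frac{d\lambda}{\lambda^2}.
\]
Use $B(\lambda)\le\min\{n,\lambda k\}+k$ in the main term and $B(\lambda)\le2\lambda k$ in the correction. The integral is then at most $k(\ln(n/k)+2+2C_2/\theta)$. This proves the theorem with $C_0=\kappa(2+2C_2/\theta)$.
\end{proof}

\section{Many Colors and Hardness of Approximation}

A \emph{unique game} consists of a bipartite graph with sides $A,B$ and a permutation $\pi_{ab}$ of $[R]$ for every edge $ab$. A labeling $\Lambda:A\cup B\to[R]$ satisfies $ab$ if $\Lambda(b)=\pi_{ab}(\Lambda(a))$. The \emph{value} of the game is the largest fraction of edges that one labeling satisfies. For a function on a product space, $\Inf_i(f)$ is its expected variance when all coordinates but the $i$-th are fixed. We use two known results.

\begin{fact}[{\cite[Theorem 1.1]{UGT}}]\label{fact:ug}
For every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.
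\end{fact}

\begin{fact}[{Mossel~\cite[Theorem 1.14]{Mossel}}]\label{fact:mossel}
Let $\mu$ be a distribution with full support on a finite set $\Omega\times\Omega'$. Suppose that every function of the first coordinate has correlation at most $\rho<1$ with every function of the second. For each $\xi>0$ there is $\tau>0$, independent of $R$, with the following property. If all influences of $f:\Omega^R\to[0,1]$ and $g:\Omega'^R\to[0,1]$ are at most $\tau$, then
\[
\E_{(x,y)\sim\mu^R}[f(x)g(y)]\le\Gamma_\rho(\E f,\E g)+\xi.
\]
\end{fact}

Let $H_q=1+\frac12+\dots+\frac1q$, so that $H_q>\ln q$.

\begin{theorem}\label{thm:hard}
For every integer $q\ge2$ and every $\varepsilon>0$, it is NP-hard to approximate the fair densest subgraph problem within $\kappa(H_q-1)-\varepsilon$ on fair graphs with classes of size $q$. This holds even for simple, unweighted, bipartite graphs.
\end{theorem}

\begin{proof}
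Let $\rho$ attain the minimum in~\eqref{eq:kappa}, and let $\xi>0$ be a small rational number depending on $q$ and $\varepsilon$. We reduce from Fact~\ref{fact:ug}, with $\zeta\le\xi$ chosen below. We first build a weighted graph.

\paragraph{The test distributions}
For $K=2,\dots,q$, put $K'=\lfloor\rho^2(K-1)\rfloor+1$. Then $K'\le K$ and
\begin{equation}\label{eq:K}
K'-1\le\rho^2(K-1)\le K'.
\end{equation}
Sample $(x,y)\in\mathbb Z_K\times\mathbb Z_{K'}$ as follows. Choose $x$ uniformly. If $x=0$, set $y=0$. Otherwise draw $y$ from a distribution that does not depend on $x$, chosen so that $y$ is uniform overall. This is possible because $1/K\le1/K'$.

Let $h$ be a function on $\mathbb Z_{K'}$ with mean zero. Then $\E[h(y)\mid x]$ equals $h(0)$ if $x=0$, and $-h(0)/(K-1)$ otherwise. Its second moment is $h(0)^2/(K-1)$. Since $h(0)=\E[h(y)(K'\mathbf 1_{y=0}-1)]$, Cauchy--Schwarz gives $h(0)^2\le(K'-1)\E h^2$. By~\eqref{eq:K}, all correlations between functions of $x$ and of $y$ are therefore at most $\rho$.

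Finally, with probability $\xi$, replace $y$ by an independent uniform element. This keeps the marginals, multiplies all correlations by $1-\xi$, and gives full support. Call the resulting distribution $\mu_K$.

\paragraph{The graph}
For a string $x$ of length $R$, define $x^{ab}$ by $x^{ab}_{\pi_{ab}(i)}=x_i$. The gadget $G_K$ has left nodes $B\times\mathbb Z_K^R$ and a disjoint set of right nodes $B\times\mathbb Z_{K'}^R$. The weight of an edge is its probability in the following experiment.
\begin{enumerate}
\item Choose $a\in A$ with probability proportional to its degree, and two independent uniform neighbors $b,b'$ of $a$.
\item Draw $(x,y)\sim\mu_K^R$.
\item Output the edge between the left node $(b,x^{ab})$ and the right node $(b',y^{ab'})$.
\end{enumerate}
Every orbit $\{(b,x+j\mathbf 1):j\in\mathbb Z_K\}$ of left nodes receives its own color. So does every orbit $\{(b,y+j\mathbf 1):j\in\mathbb Z_{K'}\}$ of right nodes. Let $G$ be the disjoint union of $G_2,\dots,G_q$, with isolated nodes added so that each color has exactly $q$ nodes. Then $G$ is fair and bipartite, and its edges join distinct colors.

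A fair set with $t$ nodes per color has density $(2/\ell)\,w(S)/t$. It thus suffices to establish a gap for $M(G)$, the maximum of $w(S)/t$ over fair sets.

\paragraph{Completeness}
Let $\Lambda$ satisfy a fraction $s\ge1-\xi$ of the edges. On both sides of every gadget, select the nodes $(b,x)$ with $x_{\Lambda(b)}=0$. This takes exactly one node of each color. By Jensen's inequality, both $ab$ and $ab'$ are satisfied with probability at least $s^2$. Given $a,b,b'$, we have $x_{\Lambda(a)}=y_{\Lambda(a)}=0$ with probability at least $(1-\xi)/K$. When both events occur, both endpoints are selected. Hence
\begin{equation}\label{eq:yes}
M(G)\ge s^2(1-\xi)\sum_{K=2}^q\frac1K\ge(1-\xi)^3(H_q-1).
\end{equation}

\paragraph{Soundness}
Let the game have value at most $\zeta$, and let $S$ have $t\ge1$ nodes per color. Fix $K$. Let $f_b$ and $g_b$ be the indicators of $S$ on the left and right nodes of $G_K$ that belong to $b$. Counting orbit by orbit gives $\E f_b\le t/K$ and $\E g_b\le t/K'$. The same bounds hold for the averages
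\[
\bar f_a(x)=\E_b\,f_b(x^{ab}),\qquad\bar g_a(y)=\E_b\,g_b(y^{ab})
\]
over the neighbors of $a$. The weight of $S$ in $G_K$ is $w_K(S)=\E_a\E_{x,y}[\bar f_a(x)\bar g_a(y)]$.

Let $U$ be the noise operator that resamples each coordinate independently with probability $\nu>0$. In the Efron--Stein decomposition, $\E[fg]=\sum_{I\subseteq[R]}\E[f_Ig_I]$ and $|\E[f_Ig_I]|\le\rho^{|I|}\|f_I\|_2\|g_I\|_2$; see~\cite[Section 2]{Mossel}. The operator $U$ multiplies $f_I$ by $(1-\nu)^{|I|}$. So, for $[0,1]$-valued $f$ and $g$,
\[
\big|\E[fg]-\E[Uf\cdot Ug]\big|\le\max_{d\ge0}\rho^d\big(1-(1-\nu)^{2d}\big),
\qquad\sum_i\Inf_i(Uf)\le\frac1\nu.
\]
Fix $\nu$ so that the maximum is at most $\xi$. Fix $\tau$ so that Fact~\ref{fact:mossel} applies to all of $\mu_2,\dots,\mu_q$. Neither choice depends on $R$.

Call $a$ \emph{influential} if some coordinate $i$ has influence above $\tau$ on $U\bar f_a$ or $U\bar g_a$, and label $a$ with such an $i$. For $b\in B$, list the coordinates with influence at least $\tau/2$ on $Uf_b$ or $Ug_b$. There are at most $4/(\nu\tau)$ of them. Label $b$ with a uniform element of its list, and label all remaining vertices arbitrarily.

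Influences are convex, so $\Inf_i(U\bar f_a)\le\E_b\Inf_{\pi_{ab}(i)}(Uf_b)$, and likewise for $g$. They are also at most $1$. Thus, for an influential $a$, at least a $\tau/2$ fraction of its neighbors $b$ have $\pi_{ab}(i)$ in their list. It follows that
\[
\zeta\ge\Pr_a[a\text{ is influential}]\cdot\nu\tau^2/8.
\]
Choose $\zeta\le\xi\nu\tau^2/8$, so that $a$ is influential with probability at most $\xi$. Applying Fact~\ref{fact:mossel} to all other $a$, and then~\eqref{eq:K}, gives
\[
w_K(S)\le\Gamma_\rho\Big(\frac tK,\frac t{K'}\Big)+3\xi
\le\gamma_\rho\Big(\frac t{K-1}\Big)+3\xi.
\]
The function $r\mapsto\gamma_\rho(t/r)$ is nonincreasing. By~\eqref{eq:J},
\[
\sum_{K=2}^q\gamma_\rho\Big(\frac t{K-1}\Big)\le\int_0^\infty\gamma_\rho(t/r)\,dr=tJ(\rho)=\frac t\kappa.
\]
Since $t\ge1$, we conclude that
\begin{equation}\label{eq:no}
M(G)\le1/\kappa+3q\xi.
\end{equation}

\paragraph{Removing the weights}
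Choose a prime $p\ge2|E|/\xi$ of polynomial magnitude. The graph $G'$ has nodes $(v,i)$ with $v\in V$ and $i\in\mathbb F_p^4$. If $v$ has color $c$, then $(v,i)$ has color $(c,i)$, so classes still have size $q$. For each edge $e=uv$, join $(u,i)$ to $(v,j)$ whenever $\langle i,j\rangle$ lies in a fixed set of $\lfloor pw_e\rfloor\le p$ residues. The result is simple and bipartite.

For $I,I'\subseteq\mathbb F_p^4$, each residue occurs as $\langle i,j\rangle$ for $|I||I'|/p\pm p^6$ pairs in $I\times I'$. This follows by expanding in additive characters, since the Fourier matrix of $\mathbb F_p^4$ has norm $p^2$. Hence a set $S'$ that contains a fraction $s_v$ of the copies of each $v$ induces
\[
p^8\Big(\sum_{uv\in E}w_{uv}s_us_v\pm\frac{2|E|}p\Big)
\]
edges. Suppose that $S'$ has $t$ nodes per color. Choose an independent uniform $i_c$ for each color $c$ of $G$, and select $v\in V_c$ if $(v,i_c)\in S'$. This gives a fair set of $G$ with $t$ nodes per color. Its expected weight is $\sum w_{uv}s_us_v$, because edges join distinct colors. Conversely, each fair set $S$ of $G$ gives the fair set $S\times\mathbb F_p^4$ of $G'$. Therefore $|p^{-8}M(G')-M(G)|\le\xi$.

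For fixed $q$ and $\xi$, the construction takes polynomial time. By~\eqref{eq:yes} and~\eqref{eq:no}, its gap tends to $\kappa(H_q-1)$ as $\xi\to0$.
\end{proof}

The completeness of the game enters only through the factor $s^2$ in~\eqref{eq:yes}. The $2$-to-$2$ games theorem~\cite{KMS} supplies unique games with $s$ arbitrarily close to $1/2$ and arbitrarily small soundness. It therefore gives NP-hardness within $\kappa(H_q-1)/4-\varepsilon$ without Fact~\ref{fact:ug}.

\section{Overlapping Groups}

Now let $W_1,\dots,W_m$ be arbitrary nonempty subsets of $V$.

\begin{definition}
For $\sigma\in(0,1)$, a nonempty set $S$ is \emph{$\sigma$-fair} if, for all $j$,
\[
(1-\sigma)\frac{|S|}n\le\frac{|S\cap W_j|}{|W_j|}\le(1+\sigma)\frac{|S|}n.
\]
\end{definition}

For example, with $\sigma=1/9$, each group is selected at a rate at least four fifths of that of any other. This is the usual test for disparate impact. Averaging over scales applies here too. Since we only seek the order of the ratio, a linear program in the style of~\cite{Charikar} suffices. The lower bound comes from the need to meet every group.

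\begin{theorem}\label{thm:overlap}
There is a randomized polynomial-time algorithm that returns a $\sigma$-fair set whose density is, with high probability, within a factor
\[
O\big(\sigma^{-1}\log n+\sigma^{-2}\log(2m)\big)
\]
of the best $\sigma$-fair set. For every fixed $\sigma$ there is $c>0$ such that achieving ratio $c\ln n$ is NP-hard, even when $m\le n$.
\end{theorem}

The lower bound uses the hardness of set cover~\cite{Moshkovitz,DS}, stated for the dual set system. As in~\cite{Feige}, the cover in the completeness case of that reduction consists of disjoint sets.

\begin{fact}\label{fact:cover}
For some $c_0>0$, given $k$ and sets $Z_1,\dots,Z_m\subseteq[N]$, it is NP-hard to distinguish the following cases: (i) some set of $k$ elements meets every $Z_j$ exactly once; (ii) every set meeting all $Z_j$ has at least $c_0k\ln(N+m)$ elements.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
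For the algorithm, we may assume that $V$ is one of the groups. We try all values for the size $k$ of an optimal set $S$ and return the densest fair set found, including $V$ itself. Consider the correct $k$. Since $S$ meets every group, $1\le|S\cap W_j|\le2k|W_j|/n$.

Maximize $\sum w_{uv}\min\{x_u,x_v\}$ over $x\in[0,1]^V$ subject to $\sum_{v\in W_j}x_v\le2k|W_j|/n$ for all $j$. The level sets $L_\lambda=\{v:x_v\ge1/\lambda\}$ of an optimal solution satisfy
\begin{equation}\label{eq:level}
\frac{|L_\lambda\cap W_j|}{|W_j|}\le\frac{2\lambda k}n,\qquad
\int_1^\infty w(L_\lambda)\frac{d\lambda}{\lambda^2}=\sum_{uv\in E}w_{uv}\min\{x_u,x_v\}\ge w(S).
\end{equation}
To make $L_\lambda$ fair, put
\[
p=p(\lambda)=\frac kn\left(\frac{16\lambda}\sigma+\frac{384\ln(4m)}{\sigma^2}\right).
\]
If $p\ge1$, use $V$. Otherwise, let $P$ contain each node independently with probability $p$. We have $p|W_j|\ge192\ln(4m)/\sigma^2$. By Chernoff's bound and a union bound, with probability at least $1/2$ every $|P\cap W_j|$ lies within a factor $1\pm\sigma/8$ of its mean.

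In that event, by~\eqref{eq:level}, the set $L_\lambda\cup P$ selects every group, including $V$, at a rate between $(1-\sigma/8)p$ and $(1+\sigma/4)p$. These rates differ by a factor at most $1+\sigma$. So the set is $\sigma$-fair and has at most $2pn$ nodes.

We make $n$ attempts for each of the at most $n$ distinct nonempty level sets, using the smallest $\lambda$ that yields it. With high probability, $2w(L_\lambda)\le\ALG\cdot\min\{n,2p(\lambda)n\}$ for all $\lambda\ge1$. Splitting the integral in~\eqref{eq:level} at $n/k$ gives
\[
D_S\le\ALG\left(\frac{32\ln(n/k)}\sigma+\frac{768\ln(4m)}{\sigma^2}+1\right).
\]

For the lower bound, take an instance of Fact~\ref{fact:cover}. We may assume $4/\sigma\le k\le N$, since smaller $k$ can be handled by enumeration. Find $x\in[0,1]^N$ with $\sum_ix_i=k$ and $\sum_{i\in Z_j}x_i=1$ for all $j$. If there is none, we are in case (ii).

Put $M=\lceil2N/\sigma\rceil+m$. Create $\lfloor Mx_i\rfloor+1$ nodes for each element $i$, and let $W_j$ consist of the nodes of the elements of $Z_j$. Add two nodes that lie in no group, and join them by the only edge of the graph. Then
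\[
M\le|W_j|\le M+N,\qquad Mk\le n\le Mk+N+2.
\]
In particular, $m\le n$ and $\ln n=O_\sigma(\ln(N+m))$.

In case (i), select one node for each of the $k$ elements, together with the two extra nodes. The selection rate of $W_j$ divided by the overall rate is
\[
\frac n{(k+2)|W_j|}\in\left[\frac k{k+2}\cdot\frac M{M+N},\ 1\right]\subseteq[1-\sigma,1].
\]
So a $\sigma$-fair set of density $2/(k+2)$ exists. In case (ii), a $\sigma$-fair set must meet every group, so its density is at most $2/(c_0k\ln(N+m))$. The gap is $\Omega_\sigma(\log n)$.
\end{proof}

\section{Conclusion and Future Work}

With many colors, it pays to take fairness into account during the optimization. Padding an unconstrained optimum can lose a polynomial factor, while a sweep in the order~\eqref{eq:key} loses $\kappa\ln q+O(1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves this function of $q$ by more than an additive constant.

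Theorem~\ref{thm:hard} fixes $q$ and lets the number of colors grow. It rules out every constant ratio, but it does not give an $\Omega(\log n)$ lower bound for disjoint classes whose size grows polynomially with $n$. We have such a bound only for overlapping groups, and the disjoint case remains open. We have also not evaluated the algorithm experimentally. It would be useful to know whether the projected eigenvectors of~\cite{ABFMS} can replace the semidefinite solution in~\eqref{eq:key} on real networks.

\begin{thebibliography}{99}
\bibitem{ABFMS} A.~Anagnostopoulos, L.~Becchetti, A.~Fazzone, C.~Menghini, C.~Schwiegelshohn. Principal fairness: Removing bias via projections. arXiv:1905.13651, 2019. See also: Spectral relaxations and fair densest subgraphs, \emph{CIKM}, 2020.
\bibitem{Austrin} P.~Austrin. Towards sharp inapproximability for any 2-CSP. \emph{SIAM J. Comput.}, 2010.
\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
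\bibitem{Charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
\bibitem{CMM} M.~Charikar, K.~Makarychev, Y.~Makarychev. Near-optimal algorithms for unique games. \emph{STOC}, 2006.
\bibitem{DFHS} E.~Demaine, U.~Feige, M.~Hajiaghayi, M.~Salavatipour. Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM J. Comput.}, 2008.
\bibitem{DS} I.~Dinur, D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{Goldberg} A.~V.~Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
\bibitem{KSK} E.~Kariotakis, N.~D.~Sidiropoulos, A.~Konar. Fairness-aware dense subgraph discovery. \emph{TMLR}, 2025.
\bibitem{Khot} S.~Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.
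\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel, R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 2007.
\bibitem{KMS} S.~Khot, D.~Minzer, M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.}, 2023.
\bibitem{LMT} B.~Laekhanukit, P.~Manurangsi, O.~Trabelsi. A note on approximability of densest at-least-$k$-subgraph. arXiv:2605.25464, 2026.
\bibitem{survey} T.~Lanciano, A.~Miyauchi, A.~Fazzone, F.~Bonchi. A survey on the densest subgraph problem and its variants. arXiv:2303.14467, 2023.
\bibitem{MCST} A.~Miyauchi, T.~Chen, K.~Sotiropoulos, C.~E.~Tsourakakis. Densest diverse subgraphs: How to plan a successful cocktail party with diversity. \emph{KDD}, 2023. arXiv:2306.02338.
\bibitem{Moshkovitz} D.~Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 2015.
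\bibitem{Mossel} E.~Mossel. Gaussian bounds for noise correlation of functions. \emph{GAFA}, 2010. arXiv:math/0703683.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, September 2026. \url{github.com/openai/math}.
\bibitem{Raghavendra} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{RT} P.~Raghavendra, N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\end{thebibliography}

\end{document}
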